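\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{observation}{Observation}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\sd}{\mathit{SD}}
\newcommand{\rev}[1]{\overline{#1}}

\title{Short impossibility proofs for random assignment\\ with multi-unit demands}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the random assignment of $nc$ objects to $n\geq 2$ agents who have
strict preferences and receive $c\geq 2$ objects each. A theorem of Aziz (2014)
says that anonymity, neutrality, stochastic dominance ($\sd$) efficiency and
weak $\sd$-strategyproofness are incompatible in this setting. For two agents
and every $c\geq 2$, we prove it in a few lines by exhibiting one manipulation,
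which involves only two preference profiles. A second short argument covers
every $n\geq 2$ and $c\geq 2$. It does not use neutrality, and it needs only
equal treatment of equals in place of anonymity.
\end{abstract}

\section{Introduction}

An assignment problem asks how to distribute indivisible objects among agents
who rank them. Agents with the same ranking cannot receive the same objects, so
equal treatment calls for a lottery. A \emph{random assignment} records the
probability with which each agent receives each object. We are concerned with
\emph{multi-unit demands}, where every agent is to receive the same number
$c\geq 2$ of objects, as when shifts are divided among employees.

Rankings of objects induce a partial order on random allocations, called
\emph{stochastic dominance} ($\sd$). A rule is $\sd$-efficient if its outcomes
admit no Pareto improvement in this order. It is weak $\sd$-strategyproof if no
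agent can move strictly up in this order by lying.

When $c=1$, the probabilistic serial rule of \citet{BoMo01} has both properties
and is also $\sd$ envy-free. \citet{Koji09} showed that these three properties
are incompatible under multi-unit demands. \citet[Theorem~1]{Aziz14} replaced
envy-freeness by anonymity and neutrality, derived a single-unit variant for
manipulation by groups, and asked whether neutrality is needed in either
result. Both results also appear in \citet{AzKa17}, together with the
incompatibility of equal treatment of equals, $\sd$-efficiency and full
$\sd$-strategyproofness. For single-unit demands, \citet{Bade16} and
\citet{Zhan19} give related impossibilities that combine ex post efficiency
with other sets of fairness and group incentive axioms.

The proof of \citet{Aziz14} uses three profiles with two agents and four
objects.\footnote{Our comparisons of proofs refer to this version. We have not
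been able to consult the proofs in \citet{AzKa17}.} Symmetry and efficiency
determine the outcome at two of them. The outcome at the third is a matrix of
eight unknowns, which is ruled out by a case analysis of both agents'
incentives. Extensions to larger $n$ and $c$ are sketched.

\paragraph{Contributions}
We first show that two profiles suffice for two agents and any $c\geq 2$
(Theorem~\ref{th:two}). The use of symmetry and efficiency to determine an
outcome is Aziz's. The new point is that the true profile and the manipulated
profile can \emph{both} be symmetric, so that no unknowns and no cases remain.
This already excludes, for each $c\geq 2$, a rule defined for all numbers of
agents.

The theorem is also asserted for each fixed number of agents. With strict
preferences, this does not follow simply by adding agents to the two-agent
profiles, because their rankings can destroy the symmetry. We prove it for all
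$n\geq 2$ and $c\geq 2$ by an independent induction that tracks one number per
profile (Theorem~\ref{th:all}). This proof is longer than the first, but its
only fairness assumption is equal treatment of equals. The single-unit result
for groups follows under the same assumption when $n\geq 4$
(Theorem~\ref{th:group}). Hence neutrality is needed in neither of Aziz's
impossibility theorems.

\section{Preliminaries}

\paragraph{Random assignment problem}
There are agents $1,\dots,n$ and a set $O$ of $nc$ objects. Each agent reports
a strict ranking of $O$, written as a list from best to worst. A \emph{profile}
consists of one ranking per agent. A \emph{random assignment} is a nonnegative
matrix $p=[p(i)(o)]$ in which the row of each agent sums to $c$ and the column
of each object sums to $1$. The row $p(i)$ is the \emph{allocation} of
agent~$i$. A \emph{rule} maps each profile to a random assignment.

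Under a given ranking, one allocation is \emph{$\sd$-preferred} to another if,
for every $j$, it puts at least as much total probability on the $j$ best
objects. The preference is \emph{strict} if the allocations also differ. This
relation is transitive, and shifting positive probability from worse objects to
better ones is a strict improvement.

For a list $L$ of objects, $\rev L$ is the reversed list. For $0\leq t\leq|L|$,
we write $L[t]$ for the first $t$ units of $L$: the first $\lfloor t\rfloor$
objects in full and a fraction $t-\lfloor t\rfloor$ of the next. In a sum
describing an allocation, $L$ stands for all of its objects in full.

\begin{example}
If $P=(o_1)$, $X=(o_2,o_3)$ and $Y=(o_4,o_5)$, then $P+X[3/2]+Y[1/2]$ consists
of all of $o_1$ and $o_2$ and half of each of $o_3$ and $o_4$.
\end{example}

\paragraph{Fairness}
A rule is \emph{anonymous} if permuting the agents' reports permutes the rows
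of the outcome accordingly. It is \emph{neutral} if renaming the objects in all
reports permutes the columns accordingly. It satisfies \emph{equal treatment of
equals} if agents with the same report receive the same allocation. Anonymity
implies equal treatment of equals. So does \emph{$\sd$ envy-freeness}, which
asks that every agent $\sd$-prefer his own allocation to each of the others.

\paragraph{Economic efficiency}
A random assignment is \emph{$\sd$-efficient} if no other random assignment is
$\sd$-preferred to it by every agent. A rule is $\sd$-efficient if all its
outcomes are. We use the simplest case of the acyclicity condition of
\citet{BoMo01}.

\begin{observation}\label{ob:swap}
Let $n=2$, and let agent $1$ prefer $o$ to $o'$ while agent $2$ prefers $o'$ to
$o$. If an $\sd$-efficient assignment gives agent $1$ some of $o'$, then it
gives him all of $o$.
\end{observation}

Otherwise agent $1$ could trade a little of $o'$ for an equal amount of $o$,
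and both agents would gain.

\paragraph{Strategyproofness}
A rule is \emph{weak $\sd$-strategyproof} if at no profile can an agent, by
changing his report, obtain an allocation that he strictly $\sd$-prefers to his
truthful one. It is \emph{weak $\sd$ group-strategyproof} if at no profile can a
nonempty set of agents change their reports so that each of them gains in this
sense. Full \emph{$\sd$-strategyproofness} asks that an agent $\sd$-prefer his
truthful allocation to every allocation he can obtain by lying. It implies weak
$\sd$-strategyproofness.

\section{General impossibilities}

We begin with two agents, where one manipulation is enough.

\begin{theorem}\label{th:two}
For $n=2$ and every $c\geq 2$, no rule is anonymous, neutral, $\sd$-efficient
and weak $\sd$-strategyproof.
\end{theorem}

\begin{proof}
Take a rule with the first three properties. Let $T$ list the objects other
than $o_1,\dots,o_4$, and consider the following reports.
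\begin{align*}
\text{agent $2$:}&\quad o_1,o_2,o_3,o_4,T\\
\text{agent $1$, truthful:}&\quad o_4,o_2,o_3,o_1,T\\
\text{agent $1$, lying:}&\quad o_2,o_1,o_4,o_3,T
\end{align*}
Each report of agent $1$ arises from that of agent $2$ by swapping disjoint
pairs of objects. Renaming the objects by these swaps merely exchanges the two
agents' reports. By anonymity and neutrality, the outcome $p$ therefore splits
each unswapped object equally and satisfies $p(1)(o')=p(2)(o)$ whenever $o$ is
swapped with $o'$. The agents rank a swapped pair in opposite orders. If agent
$1$ prefers $o$, then $p(1)(o')=p(2)(o)=0$, since otherwise they could trade.
So each agent receives in full the member of the pair that he prefers.

Thus agent $1$ receives half of each object of $T$ in both cases, and his
shares of $o_1,\dots,o_4$ are
\[
(0,\tfrac12,\tfrac12,1)\ \text{ when truthful},\qquad
(0,1,0,1)\ \text{ when lying}.
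\]
The lie replaces half of $o_3$ by half of $o_2$, which he prefers.
\end{proof}

A swap of objects fixes no strict ranking, so it partitions the rankings into
pairs. A profile that the swap merely reorders must therefore have an even
number of agents. Hence the symmetry used above, and in \citet{Aziz14}, is
unavailable when $n$ is odd. The next proof does without it. Its last
paragraph uses Aziz's device of giving the additional agents objects of their
own.

\begin{theorem}\label{th:all}
For every $n\geq 2$ and $c\geq 2$, no rule satisfies equal treatment of equals,
$\sd$-efficiency and weak $\sd$-strategyproofness. In particular, no rule is
anonymous, neutral, $\sd$-efficient and weak $\sd$-strategyproof.
\end{theorem}

\begin{proof}
Suppose that a rule has the three properties, and first let $n=2$. A
\emph{mirror profile of size $k$}, where $1\leq k\leq c$, has the form
\begin{align*}
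1:&\quad P,\ X,\ Y,\ Q\\
2:&\quad \rev Q,\ \rev X,\ \rev Y,\ \rev P
\end{align*}
for lists with $|X|=|Y|=k$ and $|P|=|Q|=c-k$. The agents agree that the objects
of $X$ are better than those of $Y$, and they disagree on every other pair.

Apply Observation~\ref{ob:swap} to these disagreements. Agent $1$ gets nothing
from $Q$, as he would otherwise get all $c+k$ objects of $P,X,Y$. Since
$|P|<c$, he gets something from $X$ or $Y$, and hence all of $P$. Within each
of $X$ and $Y$ he gets an initial segment. So his allocation is
\begin{equation}\label{eq:form}
P+X[s]+Y[k-s]\qquad\text{for some } s\in[0,k].
\end{equation}
We show by downward induction on $k$ that, at every mirror profile, \emph{each
agent gets more than half a unit of $X$}:
\begin{equation}\label{eq:half}
\tfrac12<s<k-\tfrac12 .
\end{equation}
For $k=1$ this is a contradiction. The axioms and the definition of a mirror
profile treat the two agents alike, so at each stage it is enough to prove
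$s>1/2$.

\medskip\noindent\emph{The case $k=c$.}
Here $P$ and $Q$ are empty. If $s\leq 1/2$, agent $1$ has at most half of each
object of $X$ and at least half of each object of $Y$. By copying agent $2$'s
report he gets exactly half of every object. This shifts probability $c/2-s>0$
from $Y$ to $X$, contrary to weak $\sd$-strategyproofness.

\medskip\noindent\emph{From $k+1$ to $k$.}
Write $P=(P',a)$ and $Q=(b,Q')$, where $a$ and $b$ are objects. Keep agent
$2$'s report $\rev{Q'},b,\rev X,\rev Y,a,\rev{P'}$ fixed, and consider three
rankings for agent $1$, the first being his given one.
\begin{align*}
R:&\quad P',\ a,\ X,\ Y,\ b,\ Q'\\
R':&\quad P',\ X,\ a,\ b,\ Y,\ Q'\\
R'':&\quad P',\ X,\ b,\ a,\ Y,\ Q'
\end{align*}
For $0\leq t\leq k+1$, let
\[
A(t)=P'+(X,b)[t]+(a,Y)[k+1-t].
\]
For $t\leq k$ this equals $P+X[t]+Y[k-t]$. So on $[0,k]$, raising $t$ strictly
improves $A(t)$ under both $R$ and $R'$. All three reports yield allocations in
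this family:
\begin{itemize}
\item $R$ yields $A(s)$, by \eqref{eq:form}.
\item $R''$ forms a mirror profile of size $k+1$ with middle lists $(X,b)$ and
$(a,Y)$. By induction it yields $A(s'')$ with $1/2<s''<k+1/2$.
\item $R'$ disagrees with agent $2$ wherever $R''$ does, so the derivation of
\eqref{eq:form} shows that it yields some $A(s')$. It also disagrees with him
on $a$ and $b$, so $s'\leq k$ by Observation~\ref{ob:swap}.
\end{itemize}

Under $R'$, the allocation $A(s'')$ is $\sd$-preferred to $A(t)$ for some
$t\in(1/2,k]$. Indeed, if $s''\leq k$, take $t=s''$. If $s''=k+\delta$ with
$0<\delta<1/2$, take $t=k-\delta$. Then $A(s'')$ arises from $A(t)$ by shifting
$\delta$ from $a$ to the last object of $X$, and $\delta$ from the first object
of $Y$ to $b$. Both shifts are improvements under $R'$.

Now $s'\geq t$, or an agent with ranking $R'$ would gain by reporting $R''$.
Likewise $s\geq s'$, or an agent with ranking $R$ would gain by reporting $R'$.
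Hence $s\geq t>1/2$. This proves \eqref{eq:half} and settles $n=2$.

\medskip\noindent\emph{More agents.}
Partition $O$ into \emph{homes}: one of size $2c$ shared by agents $1$ and $2$,
and one of size $c$ for each other agent. Let every agent rank his home above
all other objects, and fix everything except how agents $1$ and $2$ rank their
home. Give these two the same order on the remaining objects. The size of each
home equals its owners' total demand, so outsiders hold exactly as much of it
as its owners hold elsewhere. We can therefore take back everything held away
from home and refill each agent from his own home, which strictly benefits
every agent affected. By $\sd$-efficiency, nothing is held away from home. The
rule thus restricts to a two-agent rule on the shared home. This rule inherits
all three properties, which is impossible.
\end{proof}

In this model, Theorem~\ref{th:all} also implies the impossibility of
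\citet{Koji09}, which assumes $\sd$ envy-freeness, and the multi-unit case of
the impossibility of \citet{AzKa17} that assumes full $\sd$-strategyproofness.
Cloning the two agents, as in \citet{Aziz14}, gives a statement about
single-unit demands.

\begin{theorem}\label{th:group}
For $c=1$ and every $n\geq 4$, no rule satisfies equal treatment of equals,
$\sd$-efficiency and weak $\sd$ group-strategyproofness.
\end{theorem}

\begin{proof}
Suppose that $f$ is such a rule. Let agents $1,\dots,4$ share a home of four
objects, and give every other agent a home of one object and a fixed ranking
with that object first. Given rankings $R$ and $S$ of the shared home, let
agents $1,2$ report $R$ and agents $3,4$ report $S$, each followed by the same
fixed list of the other objects. As above, the outcome $p$ of $f$ assigns
nothing away from home. Moreover $p(1)=p(2)$ and $p(3)=p(4)$. So the rows
$2p(1)$ and $2p(3)$ define a two-agent rule $g(R,S)$ on the shared home, with
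demand $2$, that treats equals equally. An improvement on an outcome of $g$,
divided equally within each pair, would improve on $p$. A profitable lie under
$g$ would be a profitable lie for both members of a pair under $f$. Hence $g$
contradicts Theorem~\ref{th:all}.
\end{proof}

None of the three axioms of Theorem~\ref{th:all} can be omitted. Giving every
agent $1/n$ of every object violates only efficiency. Letting the agents choose
$c$ objects each in a fixed order violates only equal treatment of equals. The
probabilistic serial rule, with agents eating one object at a time, violates
only weak $\sd$-strategyproofness \citep{Koji09}.

\section{Conclusions}

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
&Fairness&$\sd$-strategyproofness\\
\midrule
\citet{Koji09}&$\sd$ envy-freeness&weak\\
\citet{Aziz14}&anonymity and neutrality&weak\\
\citet{AzKa17}&equal treatment of equals&full\\
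Theorem~\ref{th:all} (all $n,c\geq 2$)&equal treatment of equals&weak\\
\bottomrule
\end{tabular}
\caption{Axioms incompatible with $\sd$-efficiency under multi-unit demands and
strict preferences.}
\label{tab:summary}
\end{table}

For two agents with demand $c\geq 2$, every anonymous, neutral and
$\sd$-efficient rule is open to one and the same manipulation. For any
$n\geq 2$ and $c\geq 2$, equal treatment of equals and $\sd$-efficiency already
force some manipulation. Table~\ref{tab:summary} compares the latter statement
with earlier ones. Our arguments rely on trades of probability shares, and they
do not settle the question of \citet{Aziz14} whether ex post efficiency is
compatible with $\sd$ envy-freeness and weak $\sd$-strategyproofness under
multi-unit demands.

\end{document}
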